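# A short proof of the error bound for a discretized frozen steepest descent method with localized iterates

Claude

*Autonomous unpublished manuscript*

**MSC:** 47A52, 65J15

**Keywords:** Nonlinear ill-posed problem; Frozen derivative; Projection method; Balancing principle

## Abstract

George and Sabari (2018) stated an error bound for a discretized frozen steepest descent method for the nonlinear ill-posed equation $F(x)=y$. We give a short proof of this bound, with no loss in the constants, under their assumptions and the proviso that the iterates stay in the ball on which the analysis takes place. They assert that this proviso holds automatically, but a scalar example shows that it can fail, and the bound with it. We give two sufficient conditions for it. The proof rests on one scalar recursion and needs no solution of a nonlinear regularized equation. Their convergence rate follows from the same recursion whenever the regularized solution lies in the stated ball. Their parameter choice estimates follow under the same proviso as the error bound.

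## 1. Introduction

Let $X$ and $Y$ be Hilbert spaces and let $F:D(F)\subseteq X\to Y$ be Fréchet differentiable. We wish to approximate a solution $\hat x$ of the ill-posed equation
$$F(x)=y \tag{1.1}$$
from an initial guess $x_0$ and data $y^\delta$ with $\|y-y^\delta\|\le\delta$, where $\delta>0$. Write $A:=F'(x_0)$.

Gradient methods for (1.1) include the Landweber iteration [1], its damped variant [2], and the regularized steepest descent method of Vasin [3]. Argyros, George and Jidesh [4] (for $\beta=1$) and George and Sabari [5] evaluate the derivative at $x_0$ only:
$$x_{n+1}=x_n-\beta\,[A^*(F(x_n)-y^\delta)+\alpha(x_n-x_0)]. \tag{1.2}$$
For an orthogonal projection $P=P_h$ with range $R(P)$, the discretized method of [5] is
$$u_0=Px_0,\qquad u_{n+1}=T(u_n):=u_n-\beta P[A^*(F(u_n)-y^\delta)+\alpha(u_n-x_0)]. \tag{1.3}$$
Our $u_n$ is their $x^{h,\delta}_{n,\alpha}$. We allow any orthogonal projection, so (1.2) is the case $P=I$.

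The main error bound for (1.3) is [5, Theorem 4.1]. Its proof there passes through the solutions of two nonlinear regularized equations, one in $X$ and one in $R(P)$. Existence and an error estimate for the first solution are imported from [4], and existence of the second is argued separately. The two solutions are then compared, and the iterates are shown to converge to the second.

In the present study we replace these steps by one comparison estimate (Theorem 2.4), applied to an explicitly given point. No result of [4] or [5] is used.

One correction is unavoidable. **As printed, Theorems 2.4, 3.1, 3.2 and 4.1 of [5] are false.** Their hypotheses do not stop the noise or the discretization error from driving the iterates to infinity (Section 5). We therefore prove the error bound assuming that the iterates stay in $B_{2r}(x_0)$, where $r$ is the radius used in [5]. This is part of the conclusion of [5, Theorem 3.2], on which the original proof relies, so every case in which that proof is valid is covered. We also derive the assumption from an explicit smallness condition.

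The tools are familiar. Inequality (2.7) below is the usual expansion of a square from the analysis of Landweber iterations [1,2]. Comparison with the Tikhonov approximation of the linearized problem is customary for regularized Gauss–Newton methods [6,7]. Direct estimates that bypass the regularized solution occur for other gradient schemes in [2] and in the recent work of Kokurin [8, Section 5]. What we add is an arrangement of these tools in which one recursion handles the iteration, noise and projection errors together and retains the constants of [5].

Section 2 contains the comparison estimate. Sections 3 and 4 deduce convergence and the error bounds, and Section 5 gives the counterexamples.

## 2. Convergence analysis of method (1.3)

We write $B_r(x)$ and $\overline B_r(x)$ for open and closed balls, and put $Q:=I-P$.

**Assumption 2.1.**

(a) For some $r>0$ we have $B_{2r}(x_0)\subseteq D(F)$ and
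$$\|A\|\le M,\qquad \|F'(x)-A\|\le L\|x-x_0\|\quad\text{for } x\in B_{2r}(x_0).$$

(b) The parameters $\alpha,\beta>0$ satisfy $\beta(M^2+\alpha)\le1$ and $\eta:=\frac32Lr<\sqrt\alpha$.

The next assumption is the source condition of [5]. It is not used before Section 4.

**Assumption 2.2.** We have $r_0:=\|x_0-\hat x\|\le r$ and $x_0-\hat x=\varphi(A^*A)v$ with $\|v\|\le1$. Here $\varphi$ is continuous and strictly increasing on $[0,a]$, with $a\ge\max\{\|A\|^2,\alpha\}$ and $\varphi(0)=0$, and
$$\frac{\alpha\varphi(\lambda)}{\lambda+\alpha}\le\varphi(\alpha)\quad\text{for }0\le\lambda\le a .$$

Set
$$t:=1-\alpha\beta,\qquad \theta:=\eta^2/\alpha<1,\qquad p:=(t^2+2\beta t\eta^2)^{1/2}\le t+\beta\eta^2<1 .$$
We call the iteration *localized* if $u_n\in B_{2r}(x_0)$ for all $n$.

**Remark 2.3 (the setting of [5]).** George and Sabari work on $B_{2r}(x_0)$ with $\|A\|\le M$ and $\beta\le1/(M^2+a_0)$, where $a_0$ is an upper bound for $\alpha$. They assume
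$$[F'(x)-A]w=A\Phi(x,x_0,w),\qquad\|\Phi(x,x_0,w)\|\le k_0\|w\|\,\|x-x_0\| \tag{2.1}$$
for $x\in D(F)$ and $w\in X$, and
$$0<r<\min\Big\{\frac1{2k_0},\frac{2\alpha}{3M^2k_0}\Big\}.$$
Then Assumption 2.1(a) holds with $L=Mk_0$. In the product
$$\eta^2=\big(\tfrac32k_0r\big)\big(\tfrac32M^2k_0r\big),$$
the first factor is less than $1$ and the second is less than $\alpha$. Hence Assumption 2.1(b) holds too, and
$$p\le q_{\alpha,\beta}:=1-\alpha\beta+\tfrac32\beta M^2k_0r<1,\qquad \sqrt{1-\theta}\ge1-\theta\ge1-2k_0r. \tag{2.2}$$

**Theorem 2.4.** *Let Assumption 2.1 hold, and let $z\in\overline B_r(x_0)$ and $g\in Y$ satisfy*
$$P[A^*g+\alpha(z-x_0)]=0. \tag{2.3}$$
*Put*
$$c:=\|F(z)-y^\delta-g-AQz\|,\qquad E:=\Big(\frac{\|Qz\|^2+c^2/\alpha}{1-\theta}\Big)^{1/2}.$$
*If $u_k\in B_{2r}(x_0)$ for all $k<n$, then*
$$\|u_n-z\|\le p^n\|P(x_0-z)\|+E. \tag{2.4}$$
*If $2\|x_0-z\|+E<2r$, then $\sup_n\|u_n-x_0\|<2r$, so the iteration is localized.*

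**Proof.** The mean value inequality, applied to $F-A$, gives for $x,x'\in B_{2r}(x_0)$
$$\|F(x)-F(x')-A(x-x')\|\le\tfrac L2\big(\|x-x_0\|+\|x'-x_0\|\big)\|x-x'\|. \tag{2.5}$$
In particular,
$$\|F(x)-F(z)-A(x-z)\|\le\eta\|x-z\|. \tag{2.6}$$
Since $\beta M^2\le t$, for all $d\in R(P)$ and $w\in Y$ we have
$$
\begin{aligned}
\|td-\beta PA^*w\|^2&\le t^2\|d\|^2-2\beta t\operatorname{Re}\langle Ad,w\rangle+\beta t\|w\|^2\\
&\le t^2\|d\|^2+\beta t\|w-Ad\|^2 .
\end{aligned}\tag{2.7}
$$

Write $e_k:=\|u_k-z\|$ and $m:=\|Qz\|$, so that $\|u_k-Pz\|^2=e_k^2-m^2$. For $k<n$, take $d=u_k-Pz$ and $w=F(u_k)-y^\delta-g$. By (1.3) and (2.3),
$$u_{k+1}-Pz=td-\beta PA^*w.$$
By (2.6), the element
$$w-Ad=[F(u_k)-F(z)-A(u_k-z)]+[F(z)-y^\delta-g-AQz]$$
has norm at most $\eta e_k+c$. Thus (2.7) gives
$$e_{k+1}^2-m^2\le t^2(e_k^2-m^2)+2\beta t(\eta^2e_k^2+c^2).$$
The definition of $E$ says that $\alpha(E^2-m^2)=\eta^2E^2+c^2$. Since $1=(t+\alpha\beta)^2\ge t^2+2\alpha\beta t$, it follows that
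$$E^2-m^2\ge t^2(E^2-m^2)+2\beta t(\eta^2E^2+c^2).$$
Subtracting, we obtain
$$e_{k+1}^2-E^2\le p^2(e_k^2-E^2). \tag{2.8}$$
As $e_0^2-E^2\le e_0^2-m^2=\|P(x_0-z)\|^2$, this proves (2.4).

Finally, (2.4) implies $\|u_n-x_0\|\le2\|x_0-z\|+E$, so the last assertion follows by induction on $n$. □

## 3. The discretized regularized equation

The fixed points of $T$ in $R(P)$ are the solutions of
$$P[A^*(F(x)-y^\delta)+\alpha(x-x_0)]=0,\qquad x\in R(P). \tag{3.1}$$

**Theorem 3.1.** *Let Assumption 2.1 hold, and suppose that (3.1) has a solution $x^*\in B_r(x_0)$. Then the iteration is localized and*
$$\|u_n-x^*\|\le p^n\|Px_0-x^*\|\quad\text{for all }n. \tag{3.2}$$

**Proof.** Apply Theorem 2.4 with $z=x^*$ and $g=F(x^*)-y^\delta$. Then $Qz=0$ and $c=E=0$. □

By (2.2), this gives the conclusions of [5, Theorem 3.2] and, for $P=I$, of [5, Theorem 2.4], whenever the solution to which they refer exists.

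**Remark 3.2.** Existence and uniqueness are not needed below, but they also come from (2.7). For $x,x'\in R(P)\cap B_{2r}(x_0)$, take $d=x-x'$ and $w=F(x)-F(x')$. By (2.5), $\|w-Ad\|\le2Lr\|d\|\le\sqrt2\,\eta\|d\|$, and so
$$\|T(x)-T(x')\|\le p\|x-x'\|.$$
Hence (3.1) has at most one solution in $B_{2r}(x_0)$. If $\sup_n\|u_n-x_0\|<2r$, then $(u_n)$ is a Cauchy sequence, its limit is such a solution, and (3.2) holds.

## 4. Error bounds under the source condition

Let $\varepsilon_h:=\|AQ\|$ and $b_h:=\|Q\hat x\|$, and put
$$\gamma:=\frac{\delta+\varepsilon_h(\|x_0\|+r)}{\sqrt\alpha},\qquad 
\mathcal E:=\frac{b_h+\gamma+2\min\{\varphi(\alpha),r_0\}}{\sqrt{1-\theta}} .$$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. If the iteration is localized, then*
$$\|u_n-\hat x\|\le p^nr_0+\mathcal E\quad\text{for all }n. \tag{4.1}$$
*The iteration is localized if (3.1) has a solution in $B_r(x_0)$, and also if $\mathcal E<2(r-r_0)$.*

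**Proof.** Take
$$s:=\alpha(A^*A+\alpha I)^{-1}(x_0-\hat x),\qquad z:=\hat x+s,\qquad g:=As.$$
Then $A^*g+\alpha(z-x_0)=0$ and $x_0-z=A^*A(A^*A+\alpha I)^{-1}(x_0-\hat x)$. The spectral theorem and Assumption 2.2 give
$$\|x_0-z\|\le r_0,\qquad\|s\|\le\min\{\varphi(\alpha),r_0\}.$$
So Theorem 2.4 applies. We have $\|Qz\|\le b_h+\|s\|$. Using (2.6) with $x=\hat x$, we also have
$$\frac c{\sqrt\alpha}\le\frac{\eta\|s\|+\delta+\varepsilon_h\|z\|}{\sqrt\alpha}\le\gamma+\sqrt\theta\,\|s\|.$$
The triangle inequality in $\mathbb R^2$ now yields
$$\sqrt{1-\theta}\,(E+\|s\|)\le b_h+\gamma+\big(\sqrt{1+\theta}+\sqrt{1-\theta}\big)\|s\|\le b_h+\gamma+2\|s\|.$$
Thus $E+\|s\|\le\mathcal E$, and (4.1) follows from (2.4). The two conditions for localization come from Theorems 3.1 and 2.4, respectively. □

From now on let $\omega:=\delta+\varepsilon_h$.

**Corollary 4.2.** *In the setting of Remark 2.3, let Assumption 2.2 hold and let the iteration be localized. Then*
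$$\|u_n-\hat x\|\le q_{\alpha,\beta}^n\,r+\frac1{1-2k_0r}\Big[b_h+\frac{\varepsilon_h}{\sqrt\alpha}(\|x_0\|+r)+\frac\delta{\sqrt\alpha}+2\varphi(\alpha)\Big]. \tag{4.2}$$
*If moreover $q_{\alpha,\beta}^n\le\omega/\sqrt\alpha$ and $b_h\le\omega/\sqrt\alpha$, then*
$$\|u_n-\hat x\|\le C\Big(\frac\omega{\sqrt\alpha}+\varphi(\alpha)\Big),\qquad C:=r+\frac{1+\max\{r+\|x_0\|,2\}}{1-2k_0r}. \tag{4.3}$$

**Proof.** Insert (2.2) into (4.1) to get (4.2). Insert the two further bounds into (4.2) to get (4.3). □

These are the two estimates of [5, Theorem 4.1], except that (4.2) has $\delta/\sqrt\alpha$ in place of their $2\delta/\sqrt\alpha$.

### 4.1. A priori parameter choice

Let $\psi(\lambda):=\lambda\sqrt{\varphi^{-1}(\lambda)}$. If $\sqrt\alpha\,\varphi(\alpha)=\omega$, then
$$\omega/\sqrt\alpha=\varphi(\alpha)=\psi^{-1}(\omega).$$
When the hypotheses of (4.3) hold for this $\alpha$, we obtain the bound of [5, Theorem 4.2]:
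$$\|u_n-\hat x\|\le2C\,\psi^{-1}(\omega).$$

### 4.2. Parameter choice by balancing

Fix $\mu>1$ and let $\alpha_i:=\mu^{2i}\omega^2$ for $0\le i\le N$, so that $\omega/\sqrt{\alpha_i}=\mu^{-i}$. For $i\ge1$, let $\xi_i$ be the iterate of (1.3) with $\alpha=\alpha_i$ at the first $n$ for which $q_{\alpha_i,\beta}^n\le\mu^{-i}$. The next result is the estimate of [5, Theorem 4.3]. Its deduction from (4.3) is the argument of Pereverzev and Schock [9], included for completeness.

**Theorem 4.3.** *For $1\le i\le N$, suppose that $b_h\le\mu^{-i}$ and that the hypotheses of (4.2), including localization, hold with $\alpha=\alpha_i$. Suppose that*
$$l:=\max\{0\le i\le N:\varphi(\alpha_i)\le\mu^{-i}\}$$
*exists and is less than $N$, and let*
$$k:=\max\{1\le i\le N:\|\xi_i-\xi_j\|\le4C\mu^{-j}\text{ for }1\le j\le i\}.$$
*Then $l\le k$ and $\|\xi_k-\hat x\|\le6C\mu\,\psi^{-1}(\omega)$.*

**Proof.** Suppose first that $l\ge1$. For $1\le j\le l$, (4.3) gives $\|\xi_j-\hat x\|\le2C\mu^{-j}$, and hence $\|\xi_l-\xi_j\|\le4C\mu^{-j}$. So $l\le k$, and
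$$\|\xi_k-\hat x\|\le\|\xi_k-\xi_l\|+\|\xi_l-\hat x\|\le6C\mu^{-l}.$$
If $l=0$, the same bound holds because localization gives $\|\xi_k-\hat x\|\le3r\le3C$.

By the definition of $l$ and continuity, $\sqrt{\alpha_*}\,\varphi(\alpha_*)=\omega$ for some $\alpha_*\in[\alpha_l,\alpha_{l+1})$. Therefore $\mu^{-l-1}\le\omega/\sqrt{\alpha_*}=\psi^{-1}(\omega)$. □

**Remark 4.4.** Theorem 4.1 does not need the range condition (2.1), and it allows $r$ of order $\sqrt\alpha$, where [5] requires order $\alpha$. For $L>0$ and fixed $x_0\ne\hat x$, either restriction keeps $\alpha$ away from zero. The estimates here and in [5] are therefore bounds at a given noise level. They do not give convergence as $\delta\to0$ from a fixed initial guess.

## 5. Examples

The following examples show that the localization hypothesis cannot be dropped.

**Example 5.1.** Let $X=Y=\mathbb R$, $P=I$ and $F(x)=x-2x^2$. Take
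$$x_0=\hat x=0,\qquad y^\delta=\delta=\tfrac12,\qquad\alpha=\beta=\tfrac12 .$$
The conditions of Remark 2.3 hold with $M=a_0=1$, $k_0=4$ and any $0<r<1/12$. Assumption 2.2 holds with $\varphi(\lambda)=\lambda$ and $v=0$. Also $\varepsilon_h=b_h=0$, and $\alpha>(\delta+\varepsilon_h)^2$ as required in [5]. However,
$$T(x)-x=x^2-\tfrac34x+\tfrac14=\big(x-\tfrac38\big)^2+\tfrac7{64}\quad\text{for all }x\in\mathbb R.$$
So (3.1) has no solution and $u_n\to\infty$. This contradicts Theorems 2.4, 3.1, 3.2 and 4.1 of [5] as printed.

The gap lies in the existence claim. In the proof of [5, Theorem 3.1], the operator $M_h$ depends on the unknown, and membership of the solution in $B_r(x_0)$ is asserted without proof.

**Example 5.2.** Discretization alone can have the same effect. Let $X=\mathbb R^2$, $Y=\mathbb R$ and
$$F(\sigma,\tau)=\sigma-2\sigma^2-\tfrac12(\tau-1)^2,\qquad x_0=\hat x=(0,1),\qquad y^\delta=y=0.$$
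Let $P(\sigma,\tau)=(\sigma,0)$ and keep the constants of Example 5.1. The same hypotheses hold, now with $b_h=1$, and $x_0$ solves the undiscretized regularized equation. Yet the first coordinate of $u_n$ obeys the recursion of Example 5.1 and diverges.

## 6. Conclusion

The convergence rate and the error bound for the discretized frozen steepest descent method are two cases of the recursion (2.8). Comparing with a regularized solution in $B_r(x_0)$ gives the rate. Comparing with the Tikhonov approximation of the linearized problem gives the error bound of George and Sabari for localized iterates, together with an explicit condition that ensures localization.
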